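\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rk}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\large\bf Sharp conditions for necessity and sufficiency of the maximum principle for SDEs with additive martingale noise}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider a controlled SDE in a separable Hilbert space. The noise is additive and is a continuous martingale whose random covariance is comparable with a fixed injective nuclear operator $Q$. The drift is bounded in the Cameron--Martin space of $Q$.

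First, let the square root of the covariance be $\alpha$-H\"older in time in conditional mean square, $0<\alpha\le1$, and let the drift and the running cost contain uncontrolled terms that are only $\beta$-H\"older in the state, $0<\beta<1$. Pontryagin's principle is necessary for optimality in all such problems exactly when $\beta(1+2\alpha)>1$ in infinite dimensions, and exactly when $\beta+2\alpha>1$ in finite dimensions.

Second, let the martingale be a diffusion with Lipschitz coefficient, and consider smooth bounded problems whose Hamiltonian has a unique Lipschitz minimizer. No convexity in the state is assumed. The principle is sufficient in all such problems exactly when the covariance is invariant under translations in the controlled directions. If every Cameron--Martin direction may be controlled, this means that the martingale is Gaussian.
\end{abstract}

\section{Introduction}\label{sec1}
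Let $M$ be a continuous martingale in a separable Hilbert space $K$. We are concerned with the controlled equation
\begin{equation}\label{sde}
dX(t)=\big[\,b(t,X(t))+F(t,X(t),u(t))\,\big]\,dt+dM(t),\qquad X(0)=0,
\end{equation}
and with the minimization of
\begin{equation}\label{cost}
J(u)=\E\Big[\int_0^T\big(g(t,X(t))+\ell(t,X(t),u(t))\big)\,dt+h(X(T))\Big].
\end{equation}
The mappings $F,\ell,h$ are differentiable in the state, whereas $b$ and $g$ are only H\"older continuous.

Building on Bensoussan \cite{Be}, Al-Hussein \cite{Al} proved two theorems for equations driven by such martingales. The maximum principle is necessary if the data are continuously differentiable, and it is sufficient if the problem is also convex. In this form the theory is the same for a general martingale as for a Wiener process. For nondegenerate Brownian noise more is true: both the differentiability and the convexity in the state can be relaxed. We ask which martingales share these two properties. Throughout, the covariance $Q(t)$ of $M$ is comparable with a fixed operator $Q$, and the drift is bounded in $Q^{1/2}(K)$.

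The answer for necessity is in Theorems~\ref{mp} and~\ref{fail}. Let $Q^{1/2}(\cdot)$ be $\alpha$-H\"older in conditional mean square and let $b,g$ be bounded and $\beta$-H\"older. The maximum principle holds, for an arbitrary control domain, if
\[
\beta(1+2\alpha)>1\quad(\dim K=\infty),\qquad\qquad \beta+2\alpha>1\quad(\dim K<\infty).
\]
For all other exponents $0<\alpha\le 1$, $0<\beta<1$, and for every $Q$, there is a problem whose unique optimal control minimizes the Hamiltonian for no value of the adjoint variable. Thus for $\alpha=1/2$ every $\beta>0$ is allowed in finite dimensions, while $\beta>1/2$ is required in infinite dimensions, however fast the eigenvalues of $Q$ decay. The reason is that the volatility of a coordinate of small variance can oscillate rapidly without spoiling the regularity of $Q^{1/2}(\cdot)$, and a H\"older function can resonate with this oscillation.

The answer for sufficiency is Theorem~\ref{suff}. There $M$ is a diffusion with Lipschitz coefficient, the data are smooth and bounded, and the Hamiltonian has a unique Lipschitz minimizer. Every extremal of every such problem is optimal if and only if the covariance of $M$ is invariant under translations in the controlled directions. When these directions fill $Q^{1/2}(K)$, the property singles out the Gaussian martingales in this class.

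The closest earlier result on necessity is due to Menoukeu-Pamen and Tangpi \cite{MT}. They treat a scalar equation with Brownian noise, a convex control domain and smooth costs, and they allow $b$ to be merely bounded and measurable; see also \cite{Bo}. Unique solvability with irregular drift was proved for Brownian noise by Veretennikov \cite{Ve}, and for evolution equations with Wiener noise in \cite{DF,ABGS}. Zhao \cite{Zh} allows random coefficients in finite dimensions under Malliavin differentiability, which we do not assume. Sufficiency theorems for other noises usually require convexity, as in \cite{Al} and, for rough equations, in \cite{FHTZ}. For nondegenerate Brownian equations convexity in the state can be avoided by the uniqueness theory of forward-backward SDEs of Ma, Protter and Yong \cite{MPY} and Delarue \cite{De}. The ``if'' part of Theorem~\ref{suff} adapts their argument, with a mild Bellman equation as in \cite{FT}. The new part of that theorem is the converse.

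Our estimates use the freezing of coefficients from \cite{FP,DR}, repeated on dyadic scales. The idea of integrating the derivative of an irregular function along the noise comes from \cite{Da,CG,Le}, and Gaussian bounds close to Lemma~\ref{gauss} appear in \cite{ABGS}. Our adjoint equation is akin to the BSDEs with Young drift of \cite{DZh}. The counterexamples use correctors as in periodic homogenization \cite{BLP}.

Section~\ref{sec2} fixes the notation and Section~\ref{sec3} the assumptions. Section~\ref{sec4} contains the estimates and solves the state equation. Necessity is treated in Section~\ref{sec5}, and sufficiency in Section~\ref{sec6}.

\section{Notation}\label{sec2}
Let $(\Omega,\mathcal F,\{\mathcal F_t\},\mathbb P)$ satisfy the usual conditions, and write $\E_t$ for conditional expectation given $\mathcal F_t$. Let $Q$ be a symmetric, positive, injective nuclear operator on $K\neq\{0\}$. Its Cameron--Martin space is $K_0=Q^{1/2}(K)$, with norm $|k|_0=|Q^{-1/2}k|$. Mappings and processes with values in $K_0$ are always measured in this norm. We write $\|\cdot\|_2$ for Hilbert--Schmidt norms and $\|\xi\|=(\E|\xi|^2)^{1/2}$ for random variables. The letter $E$ stands for a separable Hilbert space.

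We assume that $M(0)=0$ and that the tensor quadratic variation of $M$ is $\int_0^tQ(s)\,ds$, where $Q(\cdot)$ is predictable and, for a constant $c>0$,
\begin{equation}\label{ell}
2c\,Q\le Q(t)\le Q .
\end{equation}
Put $\sigma(t)=Q^{1/2}(t)$. Then $M=\int_0^\cdot\sigma\,dW$ for a cylindrical $\{\mathcal F_t\}$-Wiener process $W$; see \cite[Theorem 8.2]{DZ}. No extension of the space is needed because $\sigma(t)$ is injective.

For $f:K\to E$ let $[f]_\beta$ be the H\"older seminorm with respect to the norm of $K$, and let $\|f\|_\beta=\|f\|_\infty+[f]_\beta$. If $f$ also depends on $t$, it is taken to be Borel and the norms include a supremum over $t$. By $Df(x)$ we mean the derivative at $0$ of $K_0\ni k\mapsto f(x+k)$. For real $f$ it is identified with an element of $K_0$. For a covariance operator $R$ we set
\[
P_Rf(x)=\int_Kf(x+y)\,\mathcal N(0,R)(dy).
\]

Finally, $\V[s,t]$ is the Banach space of progressively measurable $E$-valued processes, identified up to modification, for which
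\[
\|\zeta\|_{[s,t]}=\sup_{s\le r\le t}\|\zeta(r)\|+\sup\Big(\sum_i\|\zeta(r_{i+1})-\zeta(r_i)\|^2\Big)^{1/2}<\infty .
\]
The second supremum is over all partitions of $[s,t]$. Such a process has at most countably many discontinuities as a path in $L^2(\Omega)$. Hence its left-point step approximations converge to it in $L^1(s,t;L^2(\Omega))$. By orthogonality of increments, a square integrable martingale $N$ satisfies
\begin{equation}\label{mart}
\|N\|_{[s,t]}\le2\|N(t)\| .
\end{equation}

\section{The control problem}\label{sec3}
Let $U$ be a nonempty subset of a separable Hilbert space. A control is \emph{admissible} if it is progressively measurable with values in $U$. It is \emph{optimal} if it minimizes \eqref{cost} among the admissible controls. The initial state $0$ in \eqref{sde} is no restriction, since the data can be translated.

Let $\alpha>0$ and $0<\beta<1$. We use the following hypotheses.

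\medskip
\noindent(E1) There is a constant $L$ such that $\E_s\|\sigma(t)-\sigma(s)\|_2^2\le L(t-s)^{2\alpha}$ a.s.\ for all $s<t$.

\smallskip
\noindent(E2) $b:[0,T]\times K\to K_0$ and $g:[0,T]\times K\to\R$ satisfy $\|b\|_\beta+\|g\|_\beta<\infty$.

\smallskip
\noindent(E3) $F:[0,T]\times K\times U\to K_0$ and $\ell:[0,T]\times K\times U\to\R$ are bounded, Borel and continuous in $u$. These mappings and $h:K\to\R$ are continuously Fr\'echet differentiable in $x\in K$, with uniformly bounded derivatives.

\medskip
The relevant index is
\begin{equation}\label{gamma}
\gamma=\begin{cases}\beta(1+2\alpha)&\text{if }\dim K=\infty,\\ \beta+2\alpha&\text{if }\dim K<\infty.\end{cases}
\end{equation}
Constants $C$ may depend on $T$, $Q$, $c$, the exponents and the bounds in (E1)--(E3).

\begin{rk}
If $M$ is a $Q$-Wiener process, (E1) holds for every $\alpha$. The condition $\gamma>1$ then puts no restriction on $\beta\in(0,1)$.
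\end{rk}

\section{Estimates}\label{sec4}
We begin with two facts about Gaussian measures.

\begin{lem}\label{gauss}
Let $R\ge\eps Q$, let $f:K\to E$ be bounded and Borel, and let $z\in E$. Then
\begin{equation}\label{bessel}
\|DP_Rf(x)\|_2^2\le\eps^{-1}P_R(|f-z|^2)(x).
\end{equation}
If $[f]_\beta\le1$, then $\psi=DP_{\eps Q}f$ satisfies, in Hilbert--Schmidt norms,
\begin{equation}\label{psi}
\|\psi\|_\infty\le C\eps^{(\beta-1)/2},\qquad[\psi]_\beta\le\eps^{-1/2},\qquad\|D\psi\|_\infty\le C\eps^{\beta/2-1}.
\end{equation}
\end{lem}
\begin{proof}
Let $(k_i)$ be an orthonormal basis of $K_0$ and $\xi=\sum\xi_ik_i$, with independent standard normal $\xi_i$. By the Cameron--Martin formula,
\[
DP_{\eps Q}f(x)k_i=\eps^{-1/2}\,\E\big[(f(x+\sqrt\eps\,\xi)-z)\,\xi_i\big].
\]
Bessel's inequality gives \eqref{bessel} for $R=\eps Q$. The general case follows from $P_R=P_{R-\eps Q}P_{\eps Q}$ and Jensen's inequality.

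For the first bound in \eqref{psi} take $z=f(x)$. For the second apply \eqref{bessel} to $f(\cdot+y)-f$, $y\in K$. For the third write $\psi=P_{\eps Q/2}(DP_{\eps Q/2}f)$ and combine \eqref{bessel} with the first.
\end{proof}

\begin{lem}\label{coupling}
Let $\sigma_0,\sigma_1$ be symmetric with $2cQ\le\sigma_j^2\le Q$, and put $R_j=\sigma_j^2-cQ$. For $0<\vartheta\le1$, $\eps>0$ and bounded $\psi:K\to E$,
\[
\|P_{\eps R_1}\psi-P_{\eps R_0}\psi\|_\infty\le[\psi]_\vartheta\,\big(\sqrt{\eps/c}\;\|\sigma_1-\sigma_0\|_2\big)^\vartheta .
\]
\end{lem}
\begin{proof}
Let $f$ be a smooth real function of finitely many coordinates, bounded with its derivatives, whose gradient in $K$ satisfies $|\nabla f|\le1$. Put $R_\theta=(1-\theta)R_0+\theta R_1\ge cQ$ and $B=P_{R_\theta}(\nabla^2f)(0)$. Since $B$ is symmetric,
\[
\frac d{d\theta}P_{R_\theta}f(0)=\tfrac12\tr[(\sigma_1^2-\sigma_0^2)B]=\tfrac12\tr[(\sigma_1-\sigma_0)B(\sigma_1+\sigma_0)].
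\]
Applying \eqref{bessel} to the $K$-valued function $\nabla f$, we get $\|B\sigma_j\|_2\le\|BQ^{1/2}\|_2\le c^{-1/2}$. Hence
\[
|P_{R_1}f(0)-P_{R_0}f(0)|\le c^{-1/2}\|\sigma_1-\sigma_0\|_2 .
\]
By approximation this holds for all $1$-Lipschitz $f$. Kantorovich--Rubinstein duality gives variables $\xi_j$ with laws $\mathcal N(0,R_j)$ and $\E|\xi_1-\xi_0|\le c^{-1/2}\|\sigma_1-\sigma_0\|_2$. Multiply them by $\sqrt\eps$ and use Jensen's inequality.
\end{proof}

For the rest of this section assume (E1)--(E3) and $\gamma>1$. Let $\X$ be the set of processes
\[
X=M+\int_0^\cdot\phi\,dr,\qquad\phi\text{ progressively measurable},\quad|\phi|_0\le\|b\|_\infty+\|F\|_\infty .
\]
This set is convex and contains every adapted solution of \eqref{sde}.

Call $f:[0,T]\times K\to E$ \emph{regular} if $\|f\|_\beta<\infty$ and $Df$ exists and is bounded and uniformly continuous in $x\in K$, in Hilbert--Schmidt norm. If only $\|f\|_\beta<\infty$, then $f_n=P_{Q/n}f$ is regular by \eqref{psi}. Moreover $\|f_n\|_\beta\le\|f\|_\beta$ and $f_n\to f$ uniformly, so that $\|f_n-f\|_{\beta'}\to0$ for all $\beta'<\beta$.

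The next lemma is the only place where (E1) and the condition $\gamma>1$ enter directly.

\begin{lem}\label{key}
If $f$ is regular, $X\in\X$ and $s<t$, then a.s.
\[
\|\E_sDf(t,X(t))\|_2\le C\|f\|_\beta\,(t-s)^{(\beta-1)/2}.
\]
\end{lem}
\begin{proof}
Write $f$ for $f(t,\cdot)$ and assume $\|f\|_\beta\le1$. Put $\eps_n=2^{-n}(t-s)$, $t_n=t-\eps_n$ and
\[
\Gamma_n=(P_{\eps_nQ(t_n)}Df)(X(t_n)).
\]
Then $\Gamma_n\to Df(X(t))$ boundedly. By \eqref{ell} and \eqref{psi}, $\|\Gamma_0\|_2\le C(t-s)^{(\beta-1)/2}$.

Fix $n$ and write $\eps=\eps_{n+1}$, $r=t_n$, $r'=t_{n+1}=r+\eps$. Set
\[
\psi=DP_{c\eps Q}f,\qquad R(\cdot)=Q(\cdot)-cQ,\qquad\bar X=X(r)+\sigma(r)(W(r')-W(r)).
\]
Given $\mathcal F_r$, the variable $\bar X$ is Gaussian with mean $X(r)$ and covariance $\eps Q(r)$. Therefore
\[
\Gamma_n=\E_r\,(P_{\eps R(r)}\psi)(\bar X),\qquad\Gamma_{n+1}=(P_{\eps R(r')}\psi)(X(r')).
\]
Moreover
\[
X(r')-\bar X=\int_r^{r'}\phi(\tau)\,d\tau+\int_r^{r'}(\sigma(\tau)-\sigma(r))\,dW(\tau).
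\]
The first term has $K_0$-norm at most $C\eps$. By (E1), the $K$-norm of the second has conditional mean at most $C\eps^{1/2+\alpha}$. We compare the two covariances by Lemma~\ref{coupling} and (E1). With Jensen's inequality this gives, for $0<\vartheta\le1$,
\[
\|\E_r\Gamma_{n+1}-\Gamma_n\|_2\le C\eps\|D\psi\|_\infty+C[\psi]_\vartheta\,\eps^{\vartheta(1/2+\alpha)}.
\]
If $\dim K=\infty$, take $\vartheta=\beta$. If $\dim K<\infty$, the norms of $K$ and $K_0$ are equivalent, so $[\psi]_1\le C\|D\psi\|_\infty$, and we take $\vartheta=1$. In both cases \eqref{psi} bounds the right side by
\[
C\big(\eps^{\beta/2}+\eps^{(\gamma-1)/2}\big).
\]
Since $\gamma>1$, the sum over $n$ is at most a constant. This proves the lemma, because $t-s\le T$.
\end{proof}

We shall use Young's argument \cite{Yo} in the following form.

\begin{lem}\label{young}
Let $\rho>1/2$ and $\zeta\in\V[s,t]$. Suppose that $\Xi$ takes values in a Banach space and that, for $s\le r_1<r_2<r_3\le t$,
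\[
|\Xi(r_1,r_3)-\Xi(r_1,r_2)-\Xi(r_2,r_3)|\le C_0(r_3-r_1)^\rho\,\|\zeta(r_2)-\zeta(r_1)\| .
\]
Then every partition $(r_i)$ of $[s,t]$ satisfies
\[
\Big|\sum_i\Xi(r_i,r_{i+1})-\Xi(s,t)\Big|\le C_\rho\,C_0\,(t-s)^\rho\|\zeta\|_{[s,t]} .
\]
\end{lem}
\begin{proof}
Among $n$ interior points there is one with $r_{i+1}-r_{i-1}\le4(t-s)/n$ and $\|\zeta(r_i)-\zeta(r_{i-1})\|^2\le2\|\zeta\|_{[s,t]}^2/n$. Remove it, repeat, and use $\sum n^{-\rho-1/2}<\infty$.
\end{proof}

\begin{lem}\label{average}
Let $\rho=(1+\beta)/2$, let $f$ be regular and let $X\in\X$. Let $A(r)$ be either $Df(r,X(r))$ or its adjoint. Then, for $\zeta\in\V[s,t]$,
\[
\Big\|\int_s^\cdot A(r)\zeta(r)\,dr\Big\|_{[s,t]}\le C\|f\|_\beta\,(t-s)^\rho\,\|\zeta\|_{[s,t]} .
\]
\end{lem}
\begin{proof}
Assume $\|f\|_\beta\le1$. First let $\xi\in L^2(\mathcal F_s)$ and $I=\int_s^\cdot A(r)\xi\,dr$. As $A$ is bounded,
\[
m=\sup_{s\le s'<t'\le t}\frac{\|I(t')-I(s')\|}{(t'-s')^\rho}<\infty .
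\]
For $r>s'$ put $r_n=r-2^{-n}(r-s')$. By Lemma~\ref{key},
\begin{align*}
\E\langle I(r)-I(s'),A(r)\xi\rangle&=\sum_{n\ge0}\E\big\langle I(r_{n+1})-I(r_n),(\E_{r_{n+1}}A(r))\,\xi\big\rangle\\
&\le Cm\|\xi\|\,(r-s')^{2\rho-1}.
\end{align*}
Twice the integral of the left side over $r\in[s',t']$ equals $\|I(t')-I(s')\|^2$. Hence $m^2\le Cm\|\xi\|$, that is, $m\le C\|\xi\|$.

This bound holds on every subinterval. So Lemma~\ref{young} applies in $L^2(\Omega)$ to $\Xi(r_1,r_2)=\int_{r_1}^{r_2}A(r)\zeta(r_1)\,dr$, whose defect is $\int_{r_2}^{r_3}A(r)(\zeta(r_1)-\zeta(r_2))\,dr$. Letting the mesh tend to zero, we obtain
\[
\Big\|\int_s^tA\zeta\,dr\Big\|\le C(t-s)^\rho\|\zeta\|_{[s,t]} .
\]
Apply this on the intervals of a partition and use $2\rho\ge1$.
\end{proof}

\begin{cor}\label{diff}
If $\|f\|_\beta<\infty$ and $X,X'\in\X$, then
\[
\Big\|\int_s^\cdot\big(f(r,X'(r))-f(r,X(r))\big)\,dr\Big\|_{[s,t]}\le C\|f\|_\beta\,(t-s)^\rho\,\|X'-X\|_{[s,t]} .
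\]
\end{cor}
\begin{proof}
With $\delta=X'-X$ we have $f_n(X')-f_n(X)=\int_0^1Df_n(X+\theta\delta)\delta\,d\theta$ and $X+\theta\delta\in\X$. Apply Lemma~\ref{average} and let $n\to\infty$.
\end{proof}

\begin{lem}\label{state}
For every admissible control, \eqref{sde} has a unique adapted solution. If two controls agree outside a deterministic interval of length $\eps$, their solutions satisfy $\|X'-X\|_{[0,T]}\le C\eps$.
\end{lem}
\begin{proof}
The Picard map of \eqref{sde} preserves $\X$. By Corollary~\ref{diff} and (E3), it is a contraction for the distance $\|X'-X\|_{[s,s+\tau]}$ among processes that agree up to time $s$, where $\tau>0$ does not depend on $s$. This gives uniqueness. The Picard iterates converge on such an interval, and their limit solves the equation since $b$ and $F$ are bounded and continuous in $x$. Finitely many steps give existence.

For the last claim, $\delta=X'-X$ satisfies
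\[
\|\delta\|_{[s,t]}\le\|\delta(s)\|+C(t-s)^\rho\|\delta\|_{[s,t]}+C\eps .
\]
The left side is finite because $\delta$ has a bounded derivative. Absorb the middle term on short intervals and iterate.
\end{proof}

\section{The maximum principle as a necessary condition}\label{sec5}
For $y\in K_0$ define the \emph{Hamiltonian}
\[
H(t,x,u,y)=\ell(t,x,u)+\langle F(t,x,u),y\rangle_0 .
\]
The terms $b$ and $g$ are left out because they do not depend on $u$. The adjoint equation of an admissible pair $(X,u)$ is
\begin{align}
Y(t)=Dh(X(T))&+\int_t^T\big[Db(r,X(r))^*Y(r)+Dg(r,X(r))\big]\,dr\notag\\
&+\int_t^TD_xH(r,X(r),u(r),Y(r))\,dr-N(T)+N(t).\label{adj}
\end{align}
The unknowns are a $K_0$-valued process $Y\in\V[0,T]$ and a square integrable $K_0$-valued martingale $N$ with $N(0)=0$. Since the noise is additive, there is no need to split $N$ into an integral against $M$ and an orthogonal part.

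The derivatives $Db$ and $Dg$ need not exist, so the first integral has to be defined. Under (E1)--(E3) and $\gamma>1$, fix $\beta'\in(0,\beta)$ for which the index \eqref{gamma} still exceeds $1$. By Lemma~\ref{average} with exponent $\beta'$, the processes
\[
\int_0^\cdot\big[Db_n(r,X(r))^*Y(r)+Dg_n(r,X(r))\big]\,dr
\]
form a Cauchy sequence in $\V[0,T]$. The integral is defined as their limit. Any regular approximations converging in $\|\cdot\|_{\beta'}$ give the same limit.

\begin{thm}\label{bsde}
Assume (E1)--(E3) and $\gamma>1$. Then \eqref{adj} has a unique solution $(Y,N)$. If $Y_n$ solves the equation along the same pair $(X,u)$ with $b_n,g_n$ in place of $b,g$, then $\|Y_n-Y\|_{[0,T]}\to0$.
\end{thm}
\begin{proof}
Consider an interval $[s,t]$ and a terminal value $\eta\in L^2(\mathcal F_t)$. Let $B_Y(r)$ be the sum of the two integrals in \eqref{adj}, taken over $[s,r]$. The equation is equivalent to
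\[
Y(r)=\E_r[\eta+B_Y(t)]-B_Y(r).
\]
By \eqref{mart} and Lemma~\ref{average}, the right side is an affine map of $Y\in\V[s,t]$ whose linear part has norm at most $C(t-s)^{1/2}$. The same holds for $b_n,g_n$, uniformly in $n$. The corresponding linear parts converge in operator norm, and the constant parts converge whenever the terminal values do. On short intervals the fixed points therefore exist, are unique and converge. Proceed backwards from $T$ in finitely many steps.
\end{proof}

Here is the first main result.

\begin{thm}\label{mp}
Assume \eqref{ell}, (E1)--(E3) and $\gamma>1$. Let $(X^*,u^*)$ be an optimal pair and let $Y^*$ be the corresponding solution of \eqref{adj}. Then
\begin{equation}\label{min}
H(t,X^*(t),u^*(t),Y^*(t))=\min_{v\in U}H(t,X^*(t),v,Y^*(t))\qquad\text{for a.e. }t,\text{ a.s.}
\end{equation}
\end{thm}
\begin{proof}
Let $v(\cdot)$ be admissible. Let $u_\eps$ equal $v$ on $[t_0,t_0+\eps]$ and $u^*$ elsewhere, let $X_\eps$ be its state, and put $\delta=X_\eps-X^*$. By Lemma~\ref{state},
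\begin{equation}\label{delta}
\|\delta\|_{[0,T]}\le C\eps .
\end{equation}
Take $Y_n$ from Theorem~\ref{bsde} and put $H_n=H+g_n+\langle b_n,y\rangle_0$. We omit the time variable. Integration by parts gives
\[
\E\langle Dh(X^*(T)),\delta(T)\rangle_0=\E\int_0^T\big[\langle Y_n,\dot\delta\rangle_0-\langle D_xH_n(X^*,u^*,Y_n),\delta\rangle_0\big]\,dt .
\]
Consequently $J(u_\eps)-J(u^*)=I_1+I_2+I_3$, where
\begin{align*}
I_1={}&\E\int_{t_0}^{t_0+\eps}\big[H(X^*,v,Y_n)-H(X^*,u^*,Y_n)\big]\,dt,\\
I_2={}&\E\big[h(X_\eps(T))-h(X^*(T))-\langle Dh(X^*(T)),\delta(T)\rangle_0\big]\\
&+\E\int_0^T\!\!\int_0^1\big\langle D_xH_n(X^*+\theta\delta,u_\eps,Y_n)-D_xH_n(X^*,u^*,Y_n),\delta\big\rangle_0\,d\theta\,dt,\\
I_3={}&\E\int_0^T\big[(g-g_n)(X_\eps)-(g-g_n)(X^*)\big]\,dt+\E\int_0^T\langle Y_n,\dot B\rangle_0\,dt,
\end{align*}
and $B=\int_0^\cdot[(b-b_n)(X_\eps)-(b-b_n)(X^*)]\,dt$. Set
\[
\eta_n=\|Y_n-Y^*\|_{[0,T]}+\|b-b_n\|_{\beta'}+\|g-g_n\|_{\beta'},
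\]
which tends to $0$.

Replacing $Y_n$ by $Y^*$ changes $I_1$ by at most $C\eps\eta_n$.

For fixed $n$, the difference of derivatives in $I_2$ tends to $0$ in measure as $\eps\to0$, and it is dominated by $C_n(1+|Y_n|_0)$. The term with $h$ is similar. By \eqref{delta} and the Cauchy--Schwarz inequality, $I_2=o(\eps)$.

By Corollary~\ref{diff} with exponent $\beta'$, the first term of $I_3$ is at most $C\eps\eta_n$ in absolute value, and
\[
\|B(t)-B(s)\|\le C\eps\eta_n(t-s)^{(1+\beta')/2}.
\]
Apply Lemma~\ref{young} to $\Xi(s,t)=\E\langle Y_n(s),B(t)-B(s)\rangle_0$ and $\zeta=Y_n$. Since $(Y_n)$ is bounded in $\V[0,T]$, we get $|I_3|\le C\eps\eta_n$.

Now divide $J(u_\eps)-J(u^*)\ge0$ by $\eps$, let $\eps\to0$, and then let $n\to\infty$. By Lebesgue's differentiation theorem,
\[
\E\big[H(t_0,X^*(t_0),v(t_0),Y^*(t_0))-H(t_0,X^*(t_0),u^*(t_0),Y^*(t_0))\big]\ge0
\]
for a.e.\ $t_0$. Given a point $v\in U$, choose the control that equals $v$ on the set where $v$ gives a smaller Hamiltonian than $u^*$, and equals $u^*$ elsewhere. It follows that this set is null. Letting $v$ run through a countable dense subset of $U$ proves \eqref{min}.
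\end{proof}

We turn to the case $\gamma\le1$. The following lemma produces a cost with infinite slope in a Cameron--Martin direction.

\begin{lem}\label{cusp}
Let $K$ and $Q$ be given, and let $0<\alpha\le1$, $0<\beta<1$, $\gamma=1$ and $0<\kappa\le1/4$. There exist a martingale $M$ satisfying (E1) and $(1-2\kappa)Q\le Q(t)\le Q$, a function $g:K\to\R$ with $\|g\|_\beta<\infty$, a vector $k\in K_0$ and a constant $C_*$ such that
\begin{equation}\label{slope}
\E\int_0^T\big[g(M(t)+S(t)k)-g(M(t))\big]\,dt\ge\E\int_0^T\varphi(S(t))\,dt-C_*\,\E S(T)
\end{equation}
whenever $S=\int_0^\cdot v\,dt$ with $v\ge0$ bounded and progressively measurable. Here $\varphi$ is a fixed continuous, concave, nondecreasing function with $\varphi(0)=0$ and $\varphi(y)/y\to\infty$ as $y\downarrow0$.
\end{lem}
\begin{proof}
Let $(e_j)_{j\ge0}$ be an orthonormal eigenbasis of $Q$ with eigenvalues $q_0\ge q_1\ge\cdots$. Put $x^j=\langle x,e_j\rangle/\sqrt{q_j}$ and $k=\sqrt{q_0}\,e_0$. We take $M=\sum\sqrt{q_j}\,m_je_j$. The $W_j$ below are independent Brownian motions, and $m_j=W_j$ unless $m_j$ is defined otherwise.

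We shall construct positive numbers $\lambda_n,a_n,\mu_n$, real adapted processes $\Theta_n,\nu_n$ and complex continuous adapted processes $\chi_n$, $n\ge1$, with these properties:
\begin{itemize}
\item[(a)] $\lambda_1\ge1$, $\lambda_{n+1}\ge2\lambda_n$, $\sum a_n<\infty$, and $g(M+yk)=\sum a_n\sin(\Theta_n+\lambda_ny)$ for $y\in\R$;
\item[(b)] $1/2\le\nu_n\le1$, $|\chi_n|\le C\lambda_n^{-2}$, and $\chi_n-\int_0^\cdot(e^{i\Theta_n}-\mu_n\nu_n)\,dt$ is a martingale;
\item[(c)] the numbers $w_n=a_n\mu_n\lambda_n$ satisfy $w_n\le1$ and $\sum w_n=\infty$.
\end{itemize}
H\"older continuity will follow from the elementary bound
\begin{equation}\label{lac}
\sum_n\Lambda_n^{-\vartheta}\min(1,\Lambda_nr)\le C_\vartheta\,r^\vartheta\qquad\text{if }\Lambda_{n+1}\ge2\Lambda_n,\ 0<\vartheta<1 .
\end{equation}

\emph{Step 1: $\dim K=\infty$.} Since $q_j\to0$, we can choose indices $2\le j_1<j_2<\cdots$ such that the numbers $\lambda_n$ defined by
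\[
\sqrt{q_{j_n}}=n^{-1}\lambda_n^{-2\alpha}
\]
grow as required in (a). Define $(m_{j_n},z_n)$, starting from $(0,0)$, by
\[
dm_{j_n}=\sqrt{2\nu_n-1}\;dW_{j_n},\qquad dz_n=\lambda_n^2\nu_n\Big(\frac{1+\cos\Theta_n}2-z_n\Big)dt,
\]
where $\nu_n=(1+\kappa z_n)^{-1}$ and $\Theta_n=\lambda_n(W_0+m_{j_n})$. The interval $0\le z_n\le1$ is invariant and the coefficients are Lipschitz on it, so the system has a strong solution. Also $1-2\kappa\le2\nu_n-1\le1$. Since $\alpha\le1$,
\[
|z_n(t)-z_n(s)|\le\min(1,\lambda_n^2|t-s|)\le\lambda_n^{2\alpha}|t-s|^\alpha .
\]
Hence $\|\sigma(t)-\sigma(s)\|_2^2\le C\sum n^{-2}|t-s|^{2\alpha}$, and (E1) holds, even pathwise.

Let $\Lambda_n=n\lambda_n^{1+2\alpha}$ and $a_n=\Lambda_n^{-\beta}=n^{-\beta}\lambda_n^{-1}$. Put
\[
g(x)=\sum_na_n\sin\big(\lambda_n(x^0+x^{j_n})\big).
\]
The $n$th linear functional here has norm at most $\sqrt2\,\Lambda_n$, so $\|g\|_\beta<\infty$ by \eqref{lac}.

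We have $d\langle\Theta_n\rangle=2\lambda_n^2\nu_n\,dt$. By It\^o's formula the drifts of $e^{i\Theta_n}$, $e^{2i\Theta_n}$ and $z_ne^{i\Theta_n}$ are $\lambda_n^2\nu_n$ times, respectively,
\[
-e^{i\Theta_n},\qquad-4e^{2i\Theta_n},\qquad\tfrac14+\tfrac12e^{i\Theta_n}+\tfrac14e^{2i\Theta_n}-2z_ne^{i\Theta_n}.
\]
Therefore the process
\[
\chi_n=-\lambda_n^{-2}\Big[\Big(1+\frac\kappa4+\frac\kappa2z_n\Big)e^{i\Theta_n}+\frac\kappa{32}e^{2i\Theta_n}\Big]
\]
has drift $\nu_n[(1+\kappa z_n)e^{i\Theta_n}-\kappa/8]=e^{i\Theta_n}-\kappa\nu_n/8$. This is (b) with $\mu_n=\kappa/8$. Property (c) holds since $w_n=\kappa n^{-\beta}/8$.

\emph{Step 2: $\dim K<\infty$.} Now $2\alpha=1-\beta<1$. Put $\lambda_n=2^n$ and
\[
p(y)=1+\kappa'\sum_n\lambda_n^{-2\alpha}(1+\cos\lambda_ny),
\]
with $\kappa'\in(0,1)$ so small that $p\le1+\kappa$. Let $m_0$ be a weak solution of $dm_0=p(m_0)^{-1/2}dW_0$, $m_0(0)=0$, obtained by a time change of Brownian motion. By \eqref{lac} the function $p^{-1/2}$ is $2\alpha$-H\"older. By Jensen's inequality, $\E_s|m_0(t)-m_0(s)|^{4\alpha}\le(t-s)^{2\alpha}$. So (E1) holds. Set
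\[
a_n=\lambda_n^{-\beta},\qquad\mu_n=\tfrac12\kappa'\lambda_n^{-2\alpha},\qquad\Theta_n=\lambda_nm_0,\qquad\nu_n=1/p(m_0),
\]
and $g(x)=\sum a_n\sin(\lambda_nx^0)$. Then $\|g\|_\beta<\infty$, and (a) and (c) hold with $w_n=\kappa'/2$.

The function $e^{i\lambda_ny}p(y)-\mu_n$ is a trigonometric series whose coefficients have absolute sum at most $2$ and whose frequencies have modulus at least $\lambda_n/2$. It thus equals $\frac12f''$ for some $f\in C_b^2$ with $|f|\le C\lambda_n^{-2}$. It\^o's formula gives (b) for $\chi_n=f(m_0)$.

\emph{Step 3: proof of \eqref{slope}.} By (b) and integration by parts,
\begin{multline*}
\Big|\E\int_0^T(e^{i\Theta_n}-\mu_n\nu_n)(e^{i\lambda_nS}-1)\,dt\Big|\\
=\Big|\E\Big[\chi_n(T)(e^{i\lambda_nS(T)}-1)-\int_0^T\chi_n\,d(e^{i\lambda_nS})\Big]\Big|\le C\lambda_n^{-1}\,\E S(T).
\end{multline*}
Take imaginary parts, multiply by $a_n$ and sum. The left side of \eqref{slope} is then at least
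\[
\E\int_0^T\sum_n\frac{w_n}{\lambda_n}\,\nu_n\sin(\lambda_nS)\,dt-C\,\E S(T).
\]
For $y\ge0$ we have
\[
\nu_n\sin y\ge\tfrac14\min(y,1)-2\cdot\mathbf 1_{\{y>1\}},\qquad\sum_n\lambda_n^{-1}\mathbf 1_{\{\lambda_ny>1\}}\le2y .
\]
As $S$ is nondecreasing, \eqref{slope} follows with $\varphi(y)=\frac14\sum w_n\min(y,\lambda_n^{-1})$. By (c), $\varphi(y)/y\to\infty$ as $y\downarrow0$.
\end{proof}

\begin{thm}\label{fail}
Let $K$, $Q$ and $T$ be arbitrary, and let $0<\alpha\le1$, $0<\beta<1$, $\gamma\le1$ and $0<\kappa\le1/4$. There are a martingale with $(1-2\kappa)Q\le Q(t)\le Q$ and a control problem satisfying (E1)--(E3) with the following properties. The set $U\subset\R^2$ is compact and convex, $b=0$, $h=0$, and $F,\ell$ are linear in $u$ and independent of $x$. The control $u^*=0$ is the unique optimal control, and yet
\[
H(t,x,0,y)>\min_{v\in U}H(t,x,v,y)\qquad\text{for all }t<T,\ x\in K,\ y\in K_0 .
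\]
In particular, no process $Y^*$ satisfies \eqref{min}.
\end{thm}
\begin{proof}
Increasing $\beta$ only strengthens (E2), so we may assume $\gamma=1$; the new $\beta$ is still less than $1$. Take $M,g,k,\varphi,C_*$ from Lemma~\ref{cusp} and set
\[
U=\{(u_1,u_2):0\le u_1\le1,\ 0\le u_2\le\varphi(u_1)\},
\]
\[
F=\frac{u_1}T\,k,\qquad\ell=\Big(1+\frac{C_*}T\Big)u_1-\Big(1-\frac tT\Big)u_2 .
\]
The state is $M+Sk$ with $S(t)=T^{-1}\int_0^tu_1\,dr$. Concavity and $\varphi(0)=0$ give $\varphi(S(t))\ge T^{-1}\int_0^t\varphi(u_1)\,dr$. Hence
\[
\int_0^T\varphi(S(t))\,dt\ge\int_0^T(1-t/T)\,u_2(t)\,dt .
\]
By \eqref{slope}, $J(u)-J(0)\ge\E\int_0^Tu_1\,dt$. Since $u_1=0$ forces $u_2=0$, the zero control is the only optimal one.

The Hamiltonian vanishes at $0$. At the point $(a,\varphi(a))\in U$ it equals
\[
a\big(1+C_*/T+\langle k,y\rangle_0/T\big)-(1-t/T)\,\varphi(a),
\]
which is negative for small $a>0$.
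\end{proof}

\begin{rk}
If $\dim K\ge2$, the irregularity can be placed in the drift instead. The function $g$ above does not depend on $x^1$. Remove it from the cost and take $b=g\,e_1$ and $h(x)=\langle x,e_1\rangle$. The state equation is triangular, hence uniquely solvable, and $J$ is unchanged. So the principle can fail although both costs are linear.
\end{rk}

\section{The maximum principle as a sufficient condition}\label{sec6}
In this section $b=0$ and $g=0$. Then \eqref{sde} has Lipschitz coefficients and \eqref{adj} is an ordinary linear BSDE, so (E1) is not needed. An admissible control is called an \emph{extremal} if it satisfies \eqref{min} with its own state and adjoint process. We assume that the noise is a diffusion:

\medskip
\noindent(E4) $\sigma(t)=\Sigma(t,M(t))$, where $\Sigma$ is continuous on $[0,T]\times K$ and Lipschitz in $x$ uniformly in $t$, both in Hilbert--Schmidt norm. Each $\Sigma(t,x)$ is symmetric and positive, and $2cQ\le\Sigma(t,x)^2\le Q$.

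\medskip
Let $M^{s,x}$ solve $dM=\Sigma(t,M)\,dW$ from $x$ at time $s$, and put $\Pi_{s,t}f(x)=\E f(M^{s,x}(t))$. Then $M$ is Markov with respect to $\{\mathcal F_t\}$, with these transition operators. If $f$ is bounded and Lipschitz, then $\Pi_{s,t}f(x)$ is jointly continuous and uniformly Lipschitz in $x$; see \cite[Chapter 9]{DZ}.

Fix a closed subspace $K_1$ of $K_0$, the space of controlled directions. A problem satisfying (E3) is called \emph{smooth with directions in $K_1$} if
\begin{itemize}
\item $F$ takes its values in $K_1$ and $h$ is bounded;
\item $F,\ell,h$ and their derivatives in $x$ are Lipschitz in $(x,u)$, uniformly in $t$;
\item $H(t,x,\cdot,y)$ has a unique minimizer $\hat u(t,x,y)$ in $U$, which is Borel and, for $y$ in bounded sets, Lipschitz in $(x,y)$ uniformly in $t$.
\end{itemize}
There is no convexity assumption in $x$ and no restriction on $T$.

\begin{lem}\label{support}
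Under \eqref{ell}, the law of $M(s)$ has full support for every $s>0$.
\end{lem}
\begin{proof}
Let $y\in K_0$ and let $\pi_n$ project onto the first $n$ eigenvectors of $Q$. The variable
\[
\zeta=(y-\pi_nM(s-\eps))\,\mathbf 1_{\{|M(s-\eps)|\le n\}}
\]
is bounded in $K_0$, and $|\sigma(t)^{-1}\zeta|\le(2c)^{-1/2}|\zeta|_0$ by \eqref{ell}. Girsanov's theorem gives an equivalent measure, equal to $\mathbb P$ on $\mathcal F_{s-\eps}$, under which $M$ has drift $\zeta/\eps$ on $[s-\eps,s]$. Under this measure $M(s)-M(s-\eps)-\zeta$ has second moment at most $\eps\tr Q$. So for small $\eps$ and large $n$, $M(s)$ is close to $y$ with positive probability. Finally, $K_0$ is dense in $K$.
\end{proof}

Here is the second main result.

\begin{thm}\label{suff}
Assume (E4). The following statements are equivalent.
\begin{itemize}
\item[(i)] $\Sigma(t,x+k)=\Sigma(t,x)$ for all $t\in[0,T]$, $x\in K$ and $k\in K_1$.
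\item[(ii)] Every smooth problem with directions in $K_1$ has exactly one extremal, and it is the unique optimal control.
\item[(iii)] In every smooth problem with $U=[0,1]$, $F=uk$ for some $k\in K_1$, $h=0$, and $\ell$ quadratic and strictly convex in $u$, every extremal is optimal.
\end{itemize}
For $K_1=K_0$ they hold if and only if $M$ is Gaussian.
\end{thm}
\begin{proof}
Clearly (ii) implies (iii).

\smallskip
\emph{(iii) implies (i).} Fix $k\in K_1\setminus\{0\}$ and $\xi\in K$ with $\langle\xi,k\rangle\neq0$. Let $f(t,x)=\chi(t)\sin(\langle\xi,x\rangle+\theta)$, with $\chi$ continuous and $\theta\in\R$. Write $\partial_k$ for the derivative in the direction $k$ and put
\[
G(t,x)=\int_t^T\Pi_{t,r}[\partial_kf(r,\cdot)](x)\,dr .
\]
This function is bounded, continuous and uniformly Lipschitz in $x$. The Lasry--Lions regularization \cite{LL} approximates a bounded Lipschitz function on a Hilbert space uniformly by functions with bounded Lipschitz gradient, with bounds depending only on the accuracy and the Lipschitz constant. So for $\eta>0$ we obtain a Borel function $G_\eta$ with $|G_\eta-G|\le\eta$ whose gradient in $x$ is bounded and Lipschitz, uniformly in $t$. Consider the problem in (iii) with
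\[
\ell(t,x,u)=f(t,x)+\eta u^2+u\big(\eta-G_\eta(t,x)\big).
\]
It is smooth, since $\hat u$ is the projection of $(G_\eta-\eta-\langle k,y\rangle_0)/(2\eta)$ onto $[0,1]$.

For the control $0$ the state is $M$, and the adjoint process satisfies
\[
\langle k,Y(t)\rangle_0=\E_t\int_t^T\partial_kf(r,M(r))\,dr=G(t,M(t)).
\]
Along this pair the Hamiltonian at $u$ exceeds that at $0$ by $\eta u^2+u(\eta-G_\eta+G)\ge0$. Thus $0$ is an extremal, and by (iii) it is optimal. Let $\eta\to0$ in $J(u)\ge J(0)$, and repeat the argument with $-f$. For every admissible $u$, with $S=\int_0^\cdot u\,dt$, we obtain the equality
\begin{equation}\label{identity}
\E\int_0^T\big[f(t,M+Sk)-f(t,M)\big]\,dt=\E\int_0^Tu\,G(t,M+Sk)\,dt .
\end{equation}

Let $0<a<s<T$ and $A\in\mathcal F_s$. Take $u=\mathbf 1_{[0,a]}+\mathbf 1_A\mathbf 1_{(s,s+\eps]}$ in \eqref{identity} and differentiate at $\eps=0+$. This gives
\[
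\E\Big[\mathbf 1_A\int_s^T\partial_kf(r,M(r)+ak)\,dr\Big]=\E\big[\mathbf 1_A\,G(s,M(s)+ak)\big].
\]
Put $e(x)=\exp(i\langle\xi,x\rangle)$. Since $\chi$ and $\theta$ are arbitrary and $\langle\xi,k\rangle\ne0$, it follows that
\[
\E\big[\mathbf 1_A\,e(M(r)+ak)\big]=\E\big[\mathbf 1_A\,(\Pi_{s,r}e)(M(s)+ak)\big],\qquad s\le r\le T .
\]
Differentiate both sides at $r=s+$ by It\^o's formula. As $A$ is arbitrary and $e$ does not vanish,
\[
|\Sigma(s,M(s))\xi|^2=|\Sigma(s,M(s)+ak)\xi|^2\qquad\text{a.s.}
\]
By Lemma~\ref{support} and continuity, $M(s)$ can be replaced by any $x\in K$. The permitted $\xi$ are dense and positive square roots are unique, so $\Sigma(s,x+ak)=\Sigma(s,x)$ for $0<a<s$. Iterating this identity and using continuity in $s$ gives (i).

\smallskip
\emph{(i) implies (ii).} Only the projection of $Y$ onto $K_1$ enters $H$. It satisfies \eqref{adj} with derivatives taken along $K_1$. In this part, $Y$ and $D$ denote that projection and those derivatives, and $\operatorname{Lip}$ is the Lipschitz constant along $K_1$. By Gronwall's inequality all adjoint processes are bounded by one deterministic constant.

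By (i), $M^{s,x+k}=M^{s,x}+k$ for $k\in K_1$, so $\Pi_{s,t}$ commutes with these translations. Also, $M^{s,x}(r)+\frac{r-s}{t-s}k$ solves the equation of $M^{s,x}$ with the additional drift $k/(t-s)$. Girsanov's theorem therefore gives, for bounded Borel $f$,
\[
\langle D\Pi_{s,t}f(x),k\rangle_0=\frac1{t-s}\,\E\Big[f(M^{s,x}(t))\int_s^t\big\langle\Sigma(r,M^{s,x}(r))^{-1}k,dW(r)\big\rangle\Big].
\]
Applying this to $f$ and to differences of its translates, we get
\begin{equation}\label{grad}
\|D\Pi_{s,t}f\|_\infty\le\frac{C\|f\|_\infty}{\sqrt{t-s}},\qquad\operatorname{Lip}(D\Pi_{s,t}f)\le\frac{C\operatorname{Lip}(f)}{\sqrt{t-s}} .
\end{equation}

Let $X=M+S$ on $[s,T]$, where $S$ is bounded, adapted and absolutely continuous in $K_1$, with bounded derivative. If $f$ is bounded and Borel with $\operatorname{Lip}(f)<\infty$, then
\begin{equation}\label{duhamel}
\E_sf(X(t))=\Pi_{s,t}f(X(s))+\E_s\int_s^t\langle D\Pi_{r,t}f(X(r)),\dot S(r)\rangle_0\,dr .
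\end{equation}
Indeed, for $t'<t$ apply the chain rule to $r\mapsto(\Pi_{t',t}f)(M(t')+S(r))$ on $[s,t']$, and condition the integrand on $\mathcal F_r$. This gives \eqref{duhamel} with upper limit $t'$ and left side $\E_sf(M(t)+S(t'))$. Now let $t'\uparrow t$.

Put $\mathcal H=\min_{u}H$. It is bounded at $y=0$, Lipschitz in $y$, and Lipschitz in $x$ for bounded $y$. By \eqref{grad}, Picard iteration for
\[
\Psi(t,\cdot)=\Pi_{t,T}Dh+\int_t^TD\Pi_{t,r}\big[\mathcal H(r,\cdot,\Psi(r,\cdot))\big]\,dr
\]
converges in a supremum norm with an exponential weight in time. The second bound in \eqref{grad}, with such a weight, shows that the iterates are uniformly Lipschitz along $K_1$. Hence $\Psi$ is bounded and $\sup_t\operatorname{Lip}\Psi(t,\cdot)<\infty$. Moreover $\Psi=DV$ for
\[
V(t,\cdot)=\Pi_{t,T}h+\int_t^T\Pi_{t,r}\big[\mathcal H(r,\cdot,\Psi(r,\cdot))\big]\,dr .
\]
Apply \eqref{duhamel} to $h$ and to $\mathcal H(r,\cdot,\Psi(r,\cdot))$, and integrate in $r$. For any control on $[s,T]$ and any starting state with $X(s)-M(s)$ bounded in $K_1$, we obtain
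\begin{equation}\label{verify}
\E_s\Big[h(X(T))+\int_s^T\ell\,dr\Big]=V(s,X(s))+\E_s\int_s^T\big[H(r,X,u,\Psi)-\mathcal H(r,X,\Psi)\big]\,dr,
\end{equation}
where $\Psi=\Psi(r,X(r))$.

The feedback $\hat u(r,X,\Psi(r,X))$ leads to a Lipschitz differential equation for $X-M$ in $K_1$. By \eqref{verify} it defines the unique optimal control from each such starting state. Let $\hat X$ and $\hat Y$ be its state and adjoint process. Fix $r\ge s$ and a bounded $\mathcal F_r$-measurable $\zeta$ in $K_1$. Keep the control process fixed and restart at time $r$ from $\hat X(r)+\eps\zeta$. By \eqref{verify} the remaining cost is at least $\E V(r,\hat X(r)+\eps\zeta)$, with equality at $\eps=0$. Its derivative at $\eps=0$ is $\E\langle\hat Y(r),\zeta\rangle_0$, by the integration by parts used for Theorem~\ref{mp}. Hence $\hat Y(r)=\Psi(r,\hat X(r))$, and the optimal control is an extremal.

Now let $u$ be any extremal, with state $X$ and adjoint process $Y$, so that $u=\hat u(\cdot,X,Y)$. Suppose that $Y(t)=\Psi(t,X(t))$ for some $t$; this is true for $t=T$. Start $\hat X$ from $X(s)$ at a time $s\in[t-\tau,t)$. Let $d_X$ and $d_Y$ be the suprema over $[s,t]$ of $\|X-\hat X\|$ and $\|Y-\hat Y\|$. The forward and backward equations give
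\[
d_X\le C\tau(d_X+d_Y),\qquad d_Y\le Cd_X+C\tau d_Y,
\]
with $C$ independent of $s$ and $t$. For small $\tau$ both quantities vanish. Backward induction yields $Y=\Psi(\cdot,X)$ on $[0,T]$, so $u$ is the optimal control.

\smallskip
Finally let $K_1=K_0$. By density, (i) says that $\Sigma$ does not depend on $x$, and then $M$ is Gaussian. Conversely, a continuous Gaussian martingale has deterministic quadratic variation, and Lemma~\ref{support} shows that $\Sigma$ does not depend on $x$.
\end{proof}

\begin{ex}
Let $K=K_1=\R$ and $dM=(1-\kappa\sin^2M)\,dW$ with $0<\kappa<1$. However small $\kappa$ is, some smooth problem for $dX=u\,dt+dM$, with $U=[0,1]$ and a cost strictly convex in $u$, has an extremal that is not optimal. For $\kappa=0$ there is no such problem.
\end{ex}

\begin{ex}
Let $K=\R^2$, assume (E4), and let $K_1$ be the first axis. The second coordinate of $M$ acts as a volatility factor. If $\Sigma$ depends only on time and on this factor, the maximum principle characterizes optimality in every smooth problem with directions in $K_1$. This holds although $M$ need not be Gaussian and its coordinates may be correlated. Any dependence of $\Sigma$ on the first coordinate destroys the property.
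\end{ex}

\end{document}
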